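# Sharp worst-case rates for scenario tree dissection in mixed-integer multi-horizon stochastic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how tight the lower bounds obtained by dissecting a multi-horizon scenario tree can be made. We assume that the strategic state is bounded and $d$-dimensional, and that the cost of each operational scenario is convex and Lipschitz in this state. The strategic costs and constraints may be mixed-integer. For fixed $d$, the best dissection with $g$ operational scenarios per node leaves a worst-case gap of exact order $g^{-1/2-3/(2d)}$ per stage. If each node has $S\ge g\ge32$ scenarios, at most $4S/g$ subproblems attain this order, whatever the size of the strategic tree, and no number of subproblems improves it. If the cost-to-go functions are also Lipschitz, groups of $\hat g$ strategic scenarios over $H$ branching stages have exact order $\hat g^{-(1/2+1/d)/H}$, and the two terms add under simultaneous dissection. For equiprobable scenarios, Gaussian noise in the strategic costs lowers the expected gap of random operational groups to $O(1/g)$. The main lemma also extends the optimal approximation rate for zonoids from sums of segments to sums of arbitrary convex bodies.

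## 1. Introduction

Long-lived infrastructure is planned on one time scale and operated on another. In a power system, capacity is added every few years, often in indivisible units, while its value depends on hourly dispatch under uncertain weather. The Multi-Horizon Stochastic Program (MHSP) of Kaut et al. (2014) describes such problems by a tree of strategic nodes, each carrying its own operational scenarios. Large instances are solved only approximately, so lower bounds are needed to judge the result.

A standard way to obtain them is to solve the problem on small groups of scenarios and average the optimal values (Birge, 1982; Sandıkçı et al., 2013; Maggioni and Pflug, 2016). Micheli et al. (2026) brought this idea to MHSPs by dissecting the operational scenarios, the strategic scenarios, or both. Their expectation-based operational bound needs exponentially many subproblems in the number of strategic nodes. Their node-based alternative needs few, but it was weaker in their experiments, and Example 1 below shows that it can exceed the optimal value. They leave the design of near-optimal groups to future work.

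Monotonicity results do not say how large the groups must be for a given accuracy, or whether exponentially many subproblems are worth solving. Ryan et al. (2020) optimize groups for two-stage problems and show that their grouping problem is NP-hard. Sampling theory gives errors of order $g^{-1/2}$ for $g$ scenarios per node (Shapiro, 2006). Problem-based scenario reduction (Henrion and Römisch, 2022) seeks one accurate small distribution, whereas a dissection must decompose the whole distribution into such pieces.

The closest mathematical results concern zonoids. An average of segments in $\mathbb R^{d+1}$ can be approximated with $g$ segments to within order $g^{-1/2-3/(2d)}$ (Matoušek, 1996; Siegel, 2023), and this is optimal (Bourgain et al., 1989). In our terms, these results treat scenario costs with a single linear kink. For general summands, the rates known to us are $g^{-1/2}$ from sampling (Jambulapati et al., 2023; O'Reilly and Chandrasekaran, 2026), and $g^{-2/d}$ from Carathéodory's theorem applied to the nets of Dudley (1974).

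Put
$$\alpha=\frac12+\frac3{2d},\qquad \hat\alpha=\frac12+\frac1d .$$
For bounded $d$-dimensional states and convex Lipschitz operational costs, we make three contributions.

1. We construct an operational dissection with gap $O(\sqrt d\,g^{-\alpha})$ per stage. It is built at each node separately, uses no strategic data, and has the fewest possible subproblems up to a factor of four. On every strategic tree, there is a mixed-integer linear instance on which no dissection does better, up to a factor depending on $d$.
2. When the cost-to-go functions are Lipschitz, we find the exact worst-case order $\hat g^{-\hat\alpha/H}$ of strategic dissection. Theorem 1 combines the two results and is sharp in $g$, $\hat g$ and $H$ for fixed $d$.
3. For equiprobable scenarios, we show that independent Gaussian perturbations of the strategic costs give random operational groups an expected gap of $O(1/g)$.

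Section 2 fixes the model. Section 3 treats the three dissections, Section 4 considers random strategic costs and expansion planning, and Section 5 concludes. The appendices contain the hard family of scenario costs, a polynomial-time implementation, and the extension of the zonoid theorem.

## 2. Preliminaries and Background

Let $\mathcal N$ be the node set of a strategic tree with stages $0,\dots,H$. Node $n$ has ancestor $a(n)$ and probability $\pi_n$, so that $\sum_n\pi_n=H+1$. Each non-leaf node has a conditional distribution $\hat P_n$ on at most $B$ successors. Every node has a distribution $P_n$ on at most $S$ operational scenarios.

The *state* $x_n\in X_n\subset\mathbb R^d$ collects the strategic quantities on which operations and later stages depend, such as installed capacities. Minimizing out all other variables gives
$$\mathit{MHSP}=\inf_{x_n\in X_n}\ \sum_{n\in\mathcal N}\pi_n\Big(c_n(x_{a(n)},x_n)+\sum_\omega P_n(\omega)Q_n(x_n,\omega)\Big).\tag{1}$$
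The strategic costs $c_n$ are bounded below and equal $+\infty$ on infeasible pairs. The root cost has one argument. We assume that (1) is feasible, and we require no convexity of $X_n$ or $c_n$.

As in the node formulation of Micheli et al. (2026), the operational scenarios decouple once $x_n$ is fixed. Scenarios tied by operational non-anticipativity constraints must therefore be counted as a single $\omega$.

The cost-to-go functions are
$$V_n(x')=\inf_{x\in X_n}\Big\{c_n(x',x)+\sum_\omega P_n(\omega)Q_n(x,\omega)+\sum_{n'}\hat P_n(n')V_{n'}(x)\Big\},\tag{2}$$
where the last sum is empty at a leaf. We use two assumptions.

* **(A1)** Each $X_n$ lies in the Euclidean ball of radius $D$ about the origin. Each $Q_n(\cdot,\omega)$ is convex and $L$-Lipschitz on $\mathbb R^d$.
* **(A2)** For each non-root node, $V_n$ is finite and $\hat L$-Lipschitz on $X_{a(n)}$.

The condition on $Q_n$ holds for solvable linear operational problems in which the constraints involving $x_n$ have penalized slacks. Assumption (A2) is needed only when the strategic tree is dissected. Except in Appendix A, $C$ and $c$ denote positive absolute constants that may change from line to line.

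### 2.1. Dissections of a Multi-Horizon Scenario Tree

**Definition 1.** A *dissection* is a finite family of subproblems $k$ with weights $\phi_k>0$ summing to one. Subproblem $k$ is (1) with a new distribution on the strategic scenarios, giving node probabilities $\pi_n^k$, and with new operational distributions $P_n^k$. Nodes of probability zero are deleted. We require
$$\sum_k\phi_k\,\pi_n^k\,P_n^k(\omega)=\pi_nP_n(\omega)\qquad\text{for all }n,\omega.\tag{3}$$
The dissection has *size* $(\hat g,g)$ if each subproblem has at most $\hat g$ strategic scenarios and at most $g$ operational scenarios per node. If $v_k$ is the value of subproblem $k$, the *bound* is $\sum_k\phi_kv_k$ and the *gap* is $\mathit{MHSP}-\sum_k\phi_kv_k$.

Groups may overlap, and the choices at different nodes may be correlated in any way. The bounds $\mathit{MHEOG}$, $\mathit{MHESG}$ and $\mathit{MHEG}$ of Micheli et al. (2026) are special cases, with or without fixed scenarios.

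**Proposition 1.** *The gap of a dissection is nonnegative, and dissecting its subproblems further cannot increase the bound.*

*Proof.* By (3), the objective of (1) at a feasible point is the weighted mean of the subproblem objectives at that point. Each of these is at least $v_k$. For the second claim, apply the first to each subproblem. ∎

Adding constants to the functions $c_n$ or $Q_n(\cdot,\omega)$ changes no gap, again by (3). We therefore assume $Q_n(0,\omega)=0$.

The node-based quantity $\mathit{MHNOG}$ of Micheli et al. (2026) reweights each node's cost after the subproblem has been solved. It is covered by Definition 1 when the group weights are the same at all nodes. Otherwise it need not be a lower bound.

**Example 1.** Take a root and one successor, with $x_1=x_2=x\in[0,1]$ and no strategic cost. Each node has two operational scenarios. The first has cost $x$ and probability $3/4$ at the root, and cost $2(1-x)$ and probability $1/4$ at the successor. The second costs nothing at either node. Then $\mathit{MHSP}=1/2$.

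The subproblem formed by the first scenarios minimizes $x+2(1-x)$ and selects $x=1$. Its nodal costs are $1$ and $0$, so $\mathit{MHNOG}(1)=3/4$. Proposition 2 of Micheli et al. (2026) thus needs an additional hypothesis. Our construction uses equal weights and avoids this difficulty.

### 2.2. Partial Coloring

We use the following form of the partial coloring method.

**Lemma 1** (Lovett and Meka, 2015). *Let $e_j\in\mathbb R^s$ be unit vectors, let $\chi^0\in[-1,1]^s$, and let $\lambda_j\ge0$ satisfy $\sum_j\exp(-\lambda_j^2/16)\le s/16$. There is $\chi\in[-1,1]^s$ with at least $s/2$ coordinates equal to $\pm1$ such that $|\langle\chi-\chi^0,e_j\rangle|\le\lambda_j$ for all $j$.*

Their statement has finitely many vectors and coordinates within an arbitrary $\delta>0$ of $\pm1$. Compactness gives the version above, also for countably many vectors.

## 3. Optimal Lower Bounds via Scenario Tree Dissection

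For each type of dissection, we first construct the groups (*Dissection*). We then assemble them across the tree (*Subproblems & Bound*) and prove matching estimates of the gap (*Properties*).

### 3.1. Operational Subtree Dissection

**Dissection.** Write $\|\cdot\|_\infty$ for the supremum norm on the unit ball of $\mathbb R^d$. The next two lemmas concern 1-Lipschitz functions $f_i:\mathbb R^d\to\mathbb R$ with $|f_i(0)|\le1$. Put $\beta=3/2$ if they are all convex and $\beta=1$ otherwise, and let $\theta=1/2+\beta/d$. Thus $\theta$ is $\alpha$ or $\hat\alpha$.

The use of partial coloring on several scales follows Matoušek (1996) and Siegel (2023). Their arguments count the kinks that separate two points. We replace this count by inequality (4), which uses only monotonicity of subgradients. The parametrization behind it goes back to Minty (1962), and similar nets appear in Dudley (1974).

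**Lemma 2.** *Let $s\ge64$, $\chi^0\in[-1,1]^s$ and $a^1,a^2\in\mathbb R^s$. There is $\chi\in[-1,1]^s$, with at least $s/2$ coordinates equal to $\pm1$, such that $\chi-\chi^0$ is orthogonal to $a^1$ and $a^2$ and*
$$\Big\|\sum_{i=1}^s(\chi_i-\chi_i^0)f_i\Big\|_\infty\le C\sqrt d\;s^{1-\theta}.$$

*Proof.* Let $f=(f_1,\dots,f_s)$.

*Step 1: affine approximations.* To each $x$ in the unit ball we assign a point $\zeta(x)$ with $|\zeta(x)|\le2$. To each $w\in\mathbb R^d$ we assign an affine map $T^w:\mathbb R^d\to\mathbb R^s$. They will satisfy
$$|f(x)-T^w(x)|\le\sqrt s\,|\zeta(x)-w|^\beta.\tag{4}$$
For $\beta=1$, take $\zeta(x)=x$ and $T^w\equiv f(w)$.

In the convex case, choose $p_i\in\partial f_i(x)$ and put $\zeta(x)=x+\bar p$, where a bar denotes the mean over $i$. Let $z$ solve
$$\min_z\ \frac1s\sum_if_i(z)+\frac12|z-w|^2.\tag{5}$$
By optimality, there are $q_i\in\partial f_i(z)$ with $w=z+\bar q$. Define $T_i^w(x)=f_i(z)+\langle q_i,x-z\rangle$. Convexity gives
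$$0\le R_i:=f_i(x)-T_i^w(x)\le\langle p_i-q_i,x-z\rangle .$$
With $h=|\zeta(x)-w|$, we have
$$h^2=|x-z|^2+|\bar p-\bar q|^2+2\langle\bar p-\bar q,x-z\rangle,$$
and all three terms are nonnegative. Hence $R_i\le2|x-z|\le2h$ and $\sum_iR_i\le sh^2/2$. Therefore $\sum_iR_i^2\le sh^3$, which is (4).

*Step 2: decomposition by scales.* For $\ell\ge0$, let $W_\ell$ be a maximal $2^{-\ell}$-separated subset of the ball of radius 2. A volume comparison gives $|W_\ell|\le(5\cdot2^\ell)^d$. Given $x$, choose $w_\ell\in W_\ell$ within $2^{-\ell}$ of $\zeta(x)$, and put
$$y_0=T^{w_0}(x),\qquad y_\ell=T^{w_\ell}(x)-T^{w_{\ell-1}}(x)\quad(\ell\ge1).$$
By (4), $f(x)=\sum_{\ell\ge0}y_\ell$ and $|y_\ell|\le4\sqrt s\,2^{-\beta\ell}$.

Since $|w_\ell-w_{\ell-1}|\le3\cdot2^{-\ell}$, each $w_\ell$ can be paired with at most $4^d$ points $w_{\ell-1}$. For a fixed pair, $y_\ell$ is affine in $x$. Thus $y_\ell$ always lies in one of at most $(20\cdot2^\ell)^d$ subspaces of dimension at most $d+1$.

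In each subspace, take a $1/2$-net of the unit sphere with at most $5^{d+1}\le25^d$ points. Their union $E_\ell$ has at most $(500\cdot2^\ell)^d$ elements, and every $u\in\mathbb R^s$ satisfies
$$\Big\|\sum_iu_if_i\Big\|_\infty\le8\sqrt s\sum_{\ell\ge0}2^{-\beta\ell}\max_{e\in E_\ell}|\langle u,e\rangle|.\tag{6}$$

*Step 3: coloring.* Let $\ell_0$ be the largest integer, possibly negative, with $(500\cdot2^{\ell_0})^d\le s/256$. Then $2^{-\ell_0}\le Cs^{-1/d}$. Give the vectors of $E_\ell$ the threshold
$$\lambda_\ell=\sqrt{32d\,(\ell-\ell_0)_+},$$
and give the directions of $a^1$ and $a^2$ the threshold zero. The sum in Lemma 1 is at most
$$2+\frac s{256}\Big(\sum_{j\le0}2^{dj}+\sum_{j\ge1}(2e^{-2})^{dj}\Big)\le2+\frac{3s}{256}\le\frac s{16}.$$
For the resulting $\chi$ and $u=\chi-\chi^0$, the right side of (6) is at most
$$C\sqrt{ds}\;2^{-\beta\ell_0}\sum_{j\ge1}\sqrt j\,2^{-j}\le C\sqrt d\;s^{1/2-\beta/d}.\qquad∎$$

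A coloring $\chi$ orthogonal to $P$ splits $P$ into the distributions $P(1+\chi)$ and $P(1-\chi)$. We keep both halves and control both supports. Write $Pf=\sum_iP(i)f_i$.

**Lemma 3.** *Let $P$ have at most $S$ atoms, let $g\ge32$, and let $m\ge2S/g$ be a power of two. Then $P=\frac1m\sum_{j=1}^mP^j$, where each distribution $P^j$ has at most $g$ atoms and*
$$\|P^jf-Pf\|_\infty\le C\sqrt d\;g^{-\theta}.$$

*Proof.* We first show that, for $r\ge2$, a distribution $P$ with $s$ atoms can be written as $\frac12(P^++P^-)$ with
$$|\operatorname{supp}P^\pm|\le\frac s2+r,\qquad\|P^\pm f-Pf\|_\infty\le C\sqrt d\;r^{-\theta}.\tag{7}$$

Start with $\chi=0$ and maintain the equations $\sum_iP(i)\chi_i=0$ and $\sum_i\chi_i=0$. Let $\nu$ be the number of fractional coordinates, that is, those with $|\chi_i|<1$.

While $\nu>\max\{r,128\}$, select the $\lceil\nu/2\rceil$ fractional coordinates of least probability. Each has $P(i)\le2/\nu$. Apply Lemma 2 on these coordinates to the functions $\frac\nu2P(i)f_i$, preserving both equations. This changes $\sum_iP(i)\chi_if_i$ by at most $C\sqrt d\,\nu^{-\theta}$ and leaves at most $3\nu/4$ fractional coordinates. The changes sum geometrically to at most $C\sqrt d\,r^{-\theta}$.

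If now $r<\nu\le128$, move to a vertex of the polytope cut out of the cube by the two equations. At most two coordinates are then fractional, and the change is at most $4\le Cr^{-\theta}$.

Set $P^\pm(i)=P(i)(1\pm\chi_i)$. The first equation makes these probability distributions. By the second, the numbers of coordinates equal to $1$ and to $-1$ differ by at most $\nu\le r$. Each support therefore has at most $s/2+r$ elements, which proves (7).

Finally, split recursively $\log_2m$ times. Number the levels $i=0,1,\dots$ backward from the last split, and use $r_i=2^{i/2}g/8$ at level $i$. The final supports have size at most
$$\frac Sm+\sum_{i\ge0}2^{-i}r_i\le g.$$
The total error is at most $C\sqrt d\sum_ir_i^{-\theta}\le C\sqrt d\,g^{-\theta}$. ∎

**Subproblems & Bound.** Let $m$ be the least power of two with $m\ge\max\{1,2S/g\}$. At each node, apply Lemma 3 to $P_n$ and the convex functions $x\mapsto Q_n(Dx,\omega)/(LD)$. Subproblem $j\in\{1,\dots,m\}$ keeps the whole strategic tree, uses $P_n^j$ at every node, and has weight $1/m$.

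Condition (3) holds. The successive splits form a refinement chain, whose bounds are monotone by Proposition 1.

**Properties.** Define
$$e_{\rm op}(g)=C\sqrt d\,LD\,g^{-\alpha}.$$

**Proposition 2.** *Assume (A1).*

(a) *For $g\ge32$, the dissection above has at most $\lceil4S/g\rceil$ subproblems, at most $g$ operational scenarios per node, and gap at most $(H+1)e_{\rm op}(g)$. The states of any optimal subproblem solution are feasible for (1), with cost within $2(H+1)e_{\rm op}(g)$ of the optimum.*

(b) *Suppose that $d\ge4$ and that each node has $S$ equiprobable scenarios, with $S$ a power of two. There is a single refinement chain of disjoint groups such that, for every $g=1,2,4,\dots,S$, its $S/g$ subproblems with group size $g$ have gap at most $(H+1)e_{\rm op}(g)$.*

*Proof.* (a) Each subproblem has the same feasible set as (1). By Lemma 3, the two objectives differ everywhere by at most $\sum_n\pi_ne_{\rm op}(g)$. Both estimates follow.

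(b) To halve a group of even size $s$, apply Lemma 2 repeatedly to all fractional coordinates, keeping $\sum_i\chi_i=0$, until fewer than 64 remain. Since $s$ is even, the rest can be rounded to signs with the sum still zero. The number of fractional coordinates at least halves in each step, and $1-\alpha\ge1/8$. The mean normalized cost of either half therefore differs from that of the group by at most
$$\frac Cs\Big(1+\sqrt d\sum_{j\ge0}(2^{-j}s)^{1-\alpha}\Big)\le C\sqrt d\,s^{-\alpha}.$$
Sum this over $s=2g,4g,\dots,S$ and conclude as in (a). ∎

At least $S/g$ subproblems are needed merely to cover $S$ scenarios. Appendix B computes the groups of part (a) from polynomially many single-node convex problems, with the gap estimate holding in expectation.

To prove optimality, we need a family of costs whose mean cannot be imitated by a few of its members. Let $\mu$ be the uniform distribution on $[-1,1]^d$. The following lemma is proved in Appendix A.

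**Lemma 4.** *For each $d$ there is $c_d>0$ with the following property. For every $g\ge1$ there are $S\le g/c_d$ convex, piecewise linear, 1-Lipschitz functions $f_1,\dots,f_S$ whose mean $F$ satisfies*
$$\|F-G\|_{L_1(\mu)}\ge c_d\,g^{-\alpha}$$
*whenever $G$ is an affine function plus a linear combination of at most $g$ of the $f_i$.*

**Proposition 3.** *For every $d$, every $g\ge1$ and every strategic tree, there is a mixed-integer linear MHSP satisfying (A1) and (A2) on which every dissection with at most $g$ operational scenarios per node has gap at least*
$$c_d'\,(H+1)\,LD\,g^{-\alpha},$$
*where $c_d'>0$ depends only on $d$.*

*Proof.* By scaling, take $L=1$ and $D=\sqrt d$. At each node, let $X_n=[-1,1]^d$, let the functions of Lemma 4 be equiprobable operational costs, and let $c_n=-F(x_n)$. The operational costs are values of linear programs. The strategic cost is piecewise linear on a cube, so it has a mixed-integer linear formulation. The objective of (1) and all functions $V_n$ vanish identically.

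Put $G_n^k=P_n^kf-F$, and let $\mu(G)$ denote the mean of $G$. The nodes are uncoupled, so $v_k=\sum_n\pi_n^k\min G_n^k$. For continuous $G$,
$$\mu(G)-\min G\ \ge\ \int(\mu(G)-G)_+\,d\mu\ =\ \tfrac12\|G-\mu(G)\|_{L_1(\mu)} .$$
Lemma 4 therefore gives $\min G_n^k\le\mu(G_n^k)-\frac12c_dg^{-\alpha}$. Multiply by $\phi_k\pi_n^k$ and sum over $k$ and $n$. The means cancel by (3), so the bound is at most $-\frac12c_d(H+1)g^{-\alpha}$. ∎

Since Lemma 4 allows affine terms, the same gap remains if linear Lagrange multipliers on the states, with weighted mean zero, are added to the subproblems.

**Remark 1.** Strategic nonconvexity is essential in Proposition 3. Suppose that all $X_n$ and $c_n$ are convex and that $x^*$ is optimal. Choose subgradients $p_{n,\omega}\in\partial Q_n(x_n^*,\omega)$ that certify optimality. The distributions under which $p_{n,\omega}$ has the same mean as under $P_n$ form a polytope whose vertices have at most $d+1$ atoms. Decompose each $P_n$ into vertices and combine them independently across nodes. Then $x^*$ solves every subproblem, so the gap is zero.

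**Remark 2.** The factor $\sqrt d$ in $e_{\rm op}$ cannot be lowered, by a construction in the style of Feldman (2016). For $S=\lfloor cd\rfloor$, choose unit vectors $z_A$, indexed by $A\subseteq\{1,\dots,S\}$, with pairwise inner products at most $1/2$. Use them as the states of a single node, with strategic cost $-|A|/(2S)$ at $z_A$ and equiprobable operational costs
$$Q(x,i)=\max_{A\ni i}\big(\langle z_A,x\rangle-\tfrac12\big)_+ .$$
The objective vanishes at every state. A group of $g\le S/2$ scenarios attains $-1/4$ or less by taking $A$ to be its complement.

### 3.2. Strategic Scenario Tree Dissection

**Dissection.** Let $H\ge1$ and $b=\lfloor\hat g^{1/H}\rfloor\ge32$. Under (A2), extend each non-root $V_n$ to an $\hat L$-Lipschitz function on $\mathbb R^d$. By subtracting constants from the costs $c_n$, from the leaves upward, we may assume that $V_n(0)=0$.

These functions need not be convex, so we use Lemma 3 with $\beta=1$. At each non-leaf node it gives $\hat P_n=\frac1{\hat m}\sum_j\hat P_n^j$, with a common $\hat m\le\lceil4B/b\rceil$. Each piece has at most $b$ successors, and
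$$\sup_{x\in X_n}\Big|\sum_{n'}\big(\hat P_n^j(n')-\hat P_n(n')\big)V_{n'}(x)\Big|\le e_{\rm st}(\hat g):=C\sqrt d\,\hat LD\,\hat g^{-\hat\alpha/H}.\tag{8}$$

**Subproblems & Bound.** The subproblems are indexed by $k=(j_0,\dots,j_{H-1})$ and have weight $\hat m^{-H}$. Subproblem $k$ uses $\hat P_n^{j_t}$ at all nodes of stage $t$ and keeps every $P_n$. It has at most $b^H\le\hat g$ strategic scenarios. Each $\pi_n^k$ is a product with one factor per preceding stage, so averaging over the independent indices gives (3).

**Properties.** The estimate from below combines the Hadamard example of discrepancy theory (see Spencer, 1985) with the chain rule for entropy.

**Proposition 4.** *Let $H\ge1$.*

(a) *Under (A1) and (A2), for $\hat g\ge32^H$, the dissection above has gap at most $He_{\rm st}(\hat g)$.*

(b) *For every $d$ and $\hat g\ge1$, there is an MHSP with finite state sets, satisfying (A1) and (A2), on which every dissection with at most $\hat g$ strategic scenarios per subproblem has gap at least $\frac1{50}H\hat LD\,\hat g^{-\hat\alpha/H}$.*

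*Proof.* (a) Define $V_n^k$ by (2) for subproblem $k$. Let $\Delta_t$ be the largest value of $\sup|V_n^k-V_n|$ over its nodes of stage $t$. Then $\Delta_H=0$. In the recursion for $V_n^k$, replace $V_{n'}^k$ by $V_{n'}$ and then apply (8). This gives $\Delta_t\le\Delta_{t+1}+e_{\rm st}(\hat g)$. Hence $|v_k-\mathit{MHSP}|\le He_{\rm st}(\hat g)$ for every $k$.

(b) Take $\hat L=D=1$. Let $B$ be a power of two with $2\hat g^{1/H}\le B\le4\hat g^{1/H}$, and give every non-leaf node $B$ equiprobable successors. Let $A$ be a $B\times B$ Hadamard matrix whose first column consists of ones.

With $h=(2B)^{-1/d}$, the unit ball contains $2B$ points at mutual distance at least $h$. Label $2(B-1)$ of them $z_j^\pm$, $j=2,\dots,B$, and use these as the states at every node. There are no operational costs. The $i$th successor of node $n$ incurs the strategic cost $f_i(x_n)$, where
$$f_i(z_j^\pm)=\pm\tfrac h2A_{ij}.$$
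The $f_i$ are 1-Lipschitz and have mean zero over $i$. Thus (A2) holds and $\mathit{MHSP}=0$.

For a distribution $q$ on the successors, put
$$\rho^2=B|q|^2-1=\sum_{j\ge2}(A^\top q)_j^2.$$
Writing $\operatorname{Ent}$ for Shannon entropy, Jensen's inequality gives
$$\ln B-\operatorname{Ent}(q)=\sum_iq_i\ln(Bq_i)\le\ln(1+\rho^2)\le\rho .$$
Consequently,
$$\min_x\sum_iq_if_i(x)=-\frac h2\max_{j\ge2}|(A^\top q)_j|\le-\frac h{2\sqrt B}\big(\ln B-\operatorname{Ent}(q)\big).$$

Apply this to the conditional distribution at each non-leaf node of subproblem $k$, and sum with weights $\pi_n^k$. These weights sum to $H$. By the chain rule, the weighted entropies sum to the entropy of the strategic scenario distribution, which is at most $\ln\hat g$. Therefore
$$v_k\le-\frac h{2\sqrt B}(H\ln B-\ln\hat g)\le-\frac{\ln2}{32}H\,\hat g^{-\hat\alpha/H}\le-\frac1{50}H\,\hat g^{-\hat\alpha/H}.\qquad∎$$

### 3.3. Simultaneous Strategic and Operational Dissection

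**Dissection.** We use the operational pieces of Section 3.1 together with the strategic pieces of Section 3.2.

**Subproblems & Bound.** Every strategic index $(j_0,\dots,j_{H-1})$ is paired with every operational index $j$. This gives $m\hat m^H$ subproblems of equal weight, and (3) holds by independence of the indices.

**Properties.** Fix $d,H,L,\hat L,D$. For an instance satisfying (A1) and (A2), take the infimum of the gap over all dissections of size $(\hat g,g)$, with any number of subproblems. Let $\operatorname{Gap}(\hat g,g)$ be the supremum of this quantity over all such instances.

**Theorem 1.** *For all integers $d,H,\hat g,g\ge1$, put*
$$\Gamma=(H+1)\,LD\;g^{-\frac12-\frac3{2d}}+H\,\hat LD\;\hat g^{-\left(\frac12+\frac1d\right)/H}.$$
*Then*
$$c_d''\,\Gamma\ \le\ \operatorname{Gap}(\hat g,g)\ \le\ C\sqrt d\;\Gamma,$$
*where $C$ is absolute and $c_d''>0$ depends only on $d$. If $g\ge32$ and $b=\lfloor\hat g^{1/H}\rfloor\ge32$, the upper estimate is attained with at most $\lceil4S/g\rceil\lceil4B/b\rceil^H$ equally weighted subproblems.*

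*Proof.* Suppose first that $g,b\ge32$. In the proof of Proposition 4(a), the operational term at each node now changes by at most $e_{\rm op}(g)$. Hence $\Delta_H\le e_{\rm op}(g)$ and
$$\Delta_t\le\Delta_{t+1}+e_{\rm op}(g)+e_{\rm st}(\hat g),$$
which gives the upper estimate.

If $g<32$ or $b<32$, decompose the corresponding distributions into point masses and choose all pieces independently at all nodes. Condition (3) still holds. The error of a point mass is at most $2LD$ or $2\hat LD$, which is absorbed by the constant in $e_{\rm op}$ or $e_{\rm st}$. The same recursion applies.

Propositions 3 and 4(b) bound $\operatorname{Gap}(\hat g,g)$ from below by a multiple of each term of $\Gamma$, and hence by a multiple of their sum. ∎

## 4. Random Strategic Costs and Expansion Planning

The expansion planning model of Micheli et al. (2026) has linear operational problems. It satisfies (A1) once penalized slacks, such as load shedding, are added. With 8 transmission, 28 generation and 21 storage capacities, it has $d=57$ and $\alpha\approx0.53$. For mixed-integer problems of this dimension, no grouping rule, including a learned one, can guarantee an exponent much better than that of random sampling. With one or two expandable capacities, the optimal exponents are $2$ and $5/4$.

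The instance of Proposition 3 has many tied strategic solutions. Random costs of holding capacity break such ties and give a faster rate in high dimension. The stabilizing effect of random linear terms is known in online learning (Suggala and Netrapalli, 2020). The comparison step below is that of Maurer (2016).

**Proposition 5.** *Assume (A1), with $S=mg$ equiprobable scenarios at each node. Add $\sigma\langle\xi_n,x_n\rangle$ to each $c_n$, where $\sigma>0$ and the $\xi_n$ are independent standard Gaussian vectors. At each node, independently, partition the scenarios uniformly at random into $m$ labeled groups of size $g$. Let subproblem $j$ use group $j$ at all nodes, with weight $1/m$. The bound is always valid, and*
$$\mathbb E[\mathrm{gap}]\le(H+1)D\sqrt d\,\min\Big\{\frac{3L}{\sqrt g},\frac{4L^2}{\sigma g}\Big\}.$$

*Proof.* Validity follows from Proposition 1. Let $\Phi$ be the unperturbed objective, and define
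$$M(\tau)=\mathbb E\sup_x\Big[-\Phi(x)+\tau\sum_n\pi_n\langle\xi_n,x_n\rangle\Big].$$
By symmetry, the expected gap is $-\mathbb Ev_1-M(\sigma)$.

The quantity $-v_1$ is convex in each node's empirical distribution. Sampling with replacement can therefore only increase its expectation (Hoeffding, 1963, Theorem 4). The same is true of symmetrization by an independent sample. The sampling error at node $n$ is then replaced by
$$\frac{\pi_n}g\sum_{i=1}^g\varepsilon_{ni}\,q_{ni}(x_n),$$
where the $\varepsilon_{ni}$ are independent uniform signs and each $q_{ni}$, a difference of two scenario costs, is $2L$-Lipschitz.

Let $\gamma$ be a standard Gaussian vector and $\kappa=2L/\mathbb E|\gamma_1|<2.6L$. For any $\Theta$ bounded above and any $2L$-Lipschitz $q$,
$$\begin{aligned}\mathbb E\sup_x[\Theta(x)+\varepsilon q(x_n)]&\le\tfrac12\sup_{x,x'}\big[\Theta(x)+\Theta(x')+\kappa\,\mathbb E|\langle\gamma,x_n-x_n'\rangle|\big]\\&\le\mathbb E\sup_x[\Theta(x)+\kappa\langle\gamma,x_n\rangle].\end{aligned}$$
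The last step moves the expectation outside the supremum and drops the absolute value by exchanging $x$ and $x'$.

Apply this inequality to each sign in turn, with the factor $\pi_n/g$, and merge the Gaussian vectors at each node. We obtain
$$-\mathbb Ev_1\le M\big(\sqrt{\sigma^2+\kappa^2/g}\,\big).$$
The function $M$ is Lipschitz with constant $(H+1)D\sqrt d$. The claim follows from $\sqrt{\sigma^2+\kappa^2/g}-\sigma\le\min\{\kappa/\sqrt g,\ \kappa^2/(2\sigma g)\}$. ∎

## 5. Conclusions

Under (A1) and (A2), and for fixed state dimension, we have determined the worst-case gap of the best scenario tree dissection.

* *Operational dissection.* A gap of $\epsilon LD$ per stage requires groups of size of order $\epsilon^{-2d/(d+3)}$. Few subproblems suffice, and exponentially many do not improve this order.
* *Strategic dissection.* A gap of $\epsilon\hat LD$ per stage requires $\hat g^{1/H}$ of order $\epsilon^{-2d/(d+2)}$. This agrees with the observation of Micheli et al. (2026) that strategic dissection loses more.
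* *Simultaneous dissection.* The two losses add, up to constants.

The results have limits. The constants are not optimized, and we report no computational experiments. The strategic construction uses the cost-to-go functions, so it establishes existence only. We have not determined the exact joint dependence on $d$ and $g$, the rate of disjoint groups for $d=3$, or the rate when groups cut through operational non-anticipativity constraints.

## Appendix A. Proof of Lemma 4

Here $c$ and $C$ depend only on $d$, and $\|\cdot\|_p$ is the norm of $L_p(\mu)$. Nearly orthogonal ridge functions were used by Siegel and Xu (2024), and the final counting argument follows Makovoz (1996). We work in $L_1$ because the gap measures a one-sided error.

*Step 1: the functions.* Let $\nabla\varphi(z)=\varphi(z)-\varphi(z-1)$, and let $\Lambda=\nabla^2z_+$ be the hat function on $[0,2]$. Define
$$\psi(z)=\nabla^d\Lambda(z)=\sum_{j=0}^{d+2}(-1)^j\binom{d+2}j(z-j)_+ .$$
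This function is nonzero and is supported on $[0,d+2]$. Separating even and odd $j$ gives $\psi=\psi^+-\psi^-$, where both parts are convex and $2^{d+1}$-Lipschitz.

Fix $0<h\le1/(2d+4)$. Let $i=(\kappa,l)$ range over the points of $\mathbb Z^{d-1}\times\mathbb Z$ with $\ell_1$-norm at most $1/(2h)$. Their number $S$ lies between $ch^{-d}$ and $Ch^{-d}$. For $x=(\tau,y)\in\mathbb R\times\mathbb R^{d-1}$, put
$$f_i^\pm(x)=2^{-d-2}h\,\psi^\pm\big(\tau/h-\langle\kappa,y\rangle-l\big),\qquad u_i=\tfrac12(f_i^+-f_i^-).$$
The $f_i^\pm$ are convex, piecewise linear and 1-Lipschitz.

Let $R=\sqrt{Sh^3}$. For $y\in[-1,1]^{d-1}$, the support of $u_i(\cdot,y)$ lies in $[-1,1]$. At any $x$, each $\kappa$ has at most $d+3$ values of $l$ with $u_i(x)\ne0$. Hence
$$\|u_i\|_2^2\ge ch^3,\qquad\sum_iu_i(x)^2\le Ch^{3-d}\le CR^2.\tag{A.1}$$

*Step 2: near orthogonality.* We claim that
$$\Big\|\sum_ia_iu_i\Big\|_2\le Ch^{3/2}|a|\qquad\text{for all }a\in\mathbb R^S.\tag{A.2}$$
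The measure $\mu$ is at most a constant times the product of Lebesgue measure in $\tau$ and standard Gaussian measure in $y$. It suffices to bound the Gram matrix for this product measure.

Let $\Psi$ be the autocorrelation of $\psi$, and let $\varphi_\sigma$ be the centered Gaussian density with standard deviation $\sigma$. Up to a constant factor, the Gram entry for $(\kappa,l)$ and $(\kappa',l')$ is
$$h^3(\Psi*\varphi_\sigma)(l-l'),\qquad\sigma=|\kappa-\kappa'|.$$
For $\sigma=0$ this is read as $h^3\Psi(l-l')$.

Up to sign and an integer shift, $\Psi=\nabla^{2d}(\Lambda*\Lambda)$. The integer translates of $\Lambda*\Lambda$ are nonnegative and sum to one. For $\sigma>0$, it follows that
$$\sum_{l\in\mathbb Z}|(\Psi*\varphi_\sigma)(l)|\le\int|\nabla^{2d}\varphi_\sigma|\le\int|\varphi_\sigma^{(2d)}|=C\sigma^{-2d}.$$
This is summable over the nonzero points of $\mathbb Z^{d-1}$, and $\Psi$ has compact support. All absolute row sums of the Gram matrix are therefore at most $Ch^3$, which proves (A.2).

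*Step 3: a small-ball estimate.* Let $U_\varepsilon=\sum_i\varepsilon_iu_i$, with independent uniform signs. Khintchine's inequality and (A.1) give
$$\mathbb E\|U_\varepsilon\|_1\ge c\int\Big(\sum_iu_i^2\Big)^{1/2}d\mu\ge\frac cR\sum_i\|u_i\|_2^2\ge4\eta,$$
where $\eta=c_1R$ and $c_1>0$ depends only on $d$. By symmetry and the triangle inequality, $\mathbb E\|U_\varepsilon-G\|_1\ge4\eta$ for every fixed $G$.

We use Talagrand's inequality: a convex $K$-Lipschitz function of independent signs deviates from its mean by $t$ or more with probability at most $C\exp(-ct^2/K^2)$ (see Ledoux, 2001, Chapter 4). By (A.2), it applies with $K=Ch^{3/2}$. Thus
$$\mathbb P\big(\|U_\varepsilon-G\|_1\le2\eta\big)\le Ce^{-cS}.\tag{A.3}$$

*Step 4: counting.* Take $f_i=f_i^{\varepsilon_i}$. Then $SF=F_0+U_\varepsilon$, where $F_0$ does not depend on the signs. For $S\ge g$, consider the spaces $E$ spanned by the affine functions and $g$ of the $2S$ functions $f_i^\pm$. There are at most $(2eS/g)^g$ such spaces, each of dimension at most $g+d+1$.

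Suppose that $SF$ is within $\eta$ of $E$. By (A.2), $U_\varepsilon$ is then within $\eta$ of an element of $E-F_0$ with norm at most $CR+\eta$. These elements have an $\eta$-net of size at most $C^{g+d+1}$ that does not depend on the signs. By (A.3), the probability that this happens for some $E$ is at most
$$(2eS/g)^g\,C^{g+d+2}\,e^{-cS}.$$

Choose $h=(K_dg)^{-1/d}$ with $K_d$ large enough that this probability is below one. Then $S\le Cg$. For some choice of signs, the distance from $F$ to every $E$ is at least
$$\eta/S=c_1h^{3/2}S^{-1/2}\ge c\,g^{-\alpha}.\qquad∎$$

## Appendix B. Computing the Operational Dissection

We count real arithmetic operations and solutions of problems (5), together with their certifying subgradients. For linear operations, (5) is a convex quadratic program involving a single node and no integer variables.

**Proposition 6.** *Assume (A1) and let $g\ge32$. A randomized algorithm always returns a valid dissection with the sizes stated in Proposition 2(a), and its expected gap is at most $C\sqrt d\,(H+1)LDg^{-\alpha}$. Its expected work per node is polynomial in $S$ and $d$.*

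*Proof.* The algorithm of Lovett and Meka (2015) succeeds with probability at least $0.1$, in time polynomial in $s$, $1/\delta$ and the number of constraints. It is a walk whose steps, given the past, are centered isotropic Gaussians on subspaces. The total variance in each direction is bounded by an absolute constant. If it is repeated until it succeeds, every fixed unit vector $e$ therefore satisfies
$$\mathbb P\big(|\langle\chi-\chi^0,e\rangle|>t\big)\le C\exp(-ct^2).\tag{B.1}$$

In Lemma 2, impose only the two equations and the constraints of levels $0\le\ell\le2\ell_0$. If $\ell_0<0$, there are no such levels. Otherwise $500^d\le s$, and these levels contain at most $s^2$ vectors. Their nets can be extracted greedily from cubic lattices with $s^{O(1)}$ points, which changes only absolute constants.

By (B.1), an omitted level $\ell$ contributes at most $C\sqrt{ds(\ell+1)}\,2^{-\beta\ell}$ to (6) in expectation. These contributions sum to at most $C\sqrt{ds}\,2^{-\beta\ell_0}$. The estimate of Lemma 2 thus holds in expectation.

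In each split (7), we may assume $r\le S$, and Lemma 3 uses only $r\ge4$. Take $\delta=S^{-2}$, regard coordinates within $\delta$ of $\pm1$ as finished, and stop with at most $r-1$ others. Then round the finished coordinates. This changes $\sum_i\chi_i$ by less than one, so the count of the supports remains valid. It changes $\sum_iP(i)\chi_i$ by at most $\delta$.

If the last sum is positive, some $i$ has $P(i)(1+\chi_i)\ge1/S$, and decreasing that coordinate restores the equation. The negative case is symmetric. The correction adds at most one atom to either support, and rounding and correction together add at most $4\delta\le4r^{-\theta}$ to the error.

Hence the support estimate in (7) always holds, and its error estimate holds in expectation. The proofs of Lemma 3 and Proposition 2(a) now apply by linearity of expectation. ∎

## Appendix C. Approximation of Minkowski Sums

**Proposition 7.** *Let $K_1,\dots,K_S$ be nonempty compact convex subsets of the unit ball of $\mathbb R^{d+1}$, and let $P$ be a probability vector. For $g\ge32$, there is a probability vector $P'$ with at most $g$ nonzero entries such that the Hausdorff distance between $\sum_iP(i)K_i$ and $\sum_iP'(i)K_i$ is at most $Cd\,g^{-1/2-3/(2d)}$.*

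*Proof.* The Hausdorff distance is the largest difference of the support functions on the unit sphere. By homogeneity, it suffices to bound this difference on the boundary of $[-1,1]^{d+1}$.

On each facet, the support functions of the $K_i$ are convex 1-Lipschitz functions of $d$ variables, bounded by one at the center. Rescaling arguments and values by $\sqrt d$ puts them in the setting of Lemma 2. There are $2(d+1)\le4^d$ facets, so imposing the constraints for all of them at once only replaces 500 by 2000 in that proof. Lemma 3 then supplies $P'$. ∎

For centered segments, this recovers the rate of Matoušek (1996) and Siegel (2023). The exponent is optimal by Bourgain et al. (1989).
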